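\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\S}{\mathbb S}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\av}[1]{\langle #1\rangle_n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Spectral Complexity at Finite Width:\\ Equal Kernels, Opposite Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Lillo, Marinucci, Salvi and Vigogna classified infinitely wide random neural networks as low-disorder, sparse or high-disorder, and showed that the spectral effective support of a sparse network is bounded uniformly in the depth. We determine how far this picture extends to networks of finite width $n$ with sigmoidal activations. At fixed width, a positive Lyapunov exponent makes the non-constant part of the angular power spectrum asymptotically log-normal, which gives the exact growth rate of the effective support. In the high-disorder regime, this rate tends to that of the known upper bound as $n$ grows. In the sparse regime, the depth-uniform bound holds for all but a fraction $O(1/n)$ of the variance, and this is optimal: we construct a sparse activation, arbitrarily close to ReLU, for which a fraction of order $1/n$ moves to exponentially large frequencies at every large width. Subtracting a suitable constant from this activation leaves the infinite-width field unchanged at every depth, but makes the finite-width networks collapse to constants.
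\end{abstract}
\noindent\textbf{MSC codes}: 68T07, 60G60, 37H15, 60J05.

\section{Introduction}

A neural network with Gaussian weights, evaluated on the sphere, is an isotropic random field. Its variance is shared among the spherical harmonic frequencies, and the way it is shared tells us how well the network can be approximated by polynomials of a given degree. Di Lillo, Marinucci, Salvi and Vigogna \cite{DMSV} turned this observation into a measure of complexity. They call the normalized angular power spectrum the \emph{spectral law}, and define the \emph{spectral effective support} $\mathcal C_\alpha$ as the least degree that captures all but a fraction $\alpha$ of the variance.

At infinite width, the covariance at depth $L$ is obtained by iterating a single function $\kappa$, and \cite{DMSV} identifies three regimes: low-disorder ($\kappa'(1)<1$), sparse ($\kappa'(1)=1$) and high-disorder ($\kappa'(1)>1$). In all three,
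\begin{equation}\label{eq:markov}
\mathcal C_\alpha\le \big(d\,\kappa'(1)^L/\alpha\big)^{1/2},
\end{equation}
where $d$ is the dimension of the sphere. In the sparse regime, which contains ReLU, the complexity is thus bounded uniformly in the depth. This is interpreted in \cite{DMSV} as a form of self-regularization.

The effective support is also proposed in \cite{DMSV} as a measure for networks of finite width, and it is computed there by simulating such networks. The theorems, however, concern the Gaussian limit. The authors leave open the study of finite width, and they point out that \eqref{eq:markov} lacks a matching lower bound in the high-disorder regime. We therefore ask which of their conclusions hold for a network of fixed width and unbounded depth, and whether the spectrum of the Gaussian limit is enough to predict the regime of such a network.

\subsection*{Our approach}
We do not compare the network with its Gaussian limit. Instead, we recover its spectral law from the Markov chain formed by the conditional covariances at two inputs. A frequency $\ell$ is present at depth $L$ when two inputs at distance $1/\ell$ have been pulled apart within $L$ layers, so the spectral law is governed by a first passage time of this chain. For smooth, bounded, increasing activations and a positive bias variance, we obtain the following results. The last three also assume that the variance recursion is stable.
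\begin{enumerate}[topsep=4pt,itemsep=2pt,parsep=0pt]
\item At any width $n$, the regime is decided by a Lyapunov exponent $\lambda_n$. If $\lambda_n<0$, the spectral law collapses to zero. If $\lambda_n>0$, a mass $p_n>0$ escapes to infinity with a log-normal profile, and we determine $\log\mathcal C_\alpha$ up to $o(\sqrt L)$ (Theorem~\ref{thm:fixed}).
\item The low-disorder and high-disorder regimes persist at every large width. In the latter, $\lambda_n=\frac12\log\kappa'(1)+O(1/n)$, which matches the exponent in \eqref{eq:markov} (Theorem~\ref{thm:wide}).
\item In the sparse regime, $\mathcal C_\alpha\le C\alpha^{-1/2}$ at all depths and widths, provided that $\alpha\ge C/n$ (Theorem~\ref{thm:wide}).
\item The restriction on $\alpha$ is necessary, and the Gaussian limit does not determine what happens without it. We construct two sparse activations with the \emph{same} Gaussian limit at every depth. For all large $n$, all $\alpha\le c/n$ and all large $L$, one has $\mathcal C_\alpha=0$ and the other has $\mathcal C_\alpha\ge e^{L/n}$. The second can be taken arbitrarily close to ReLU (Theorem~\ref{thm:pair}).
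\end{enumerate}

\subsection*{Comparison with the existing literature}
The classification of \cite{DMSV} refines the order-to-chaos picture of \cite{Poole,Schoenholz}. It has since been applied to excursion sets \cite{DMSV2} and to fluctuations of nonlinear functionals \cite{DMM}, in both cases at infinite width. Gaussian approximations and their corrections \cite{RYH,FHMNP,Celli,NO} apply to finite networks, but require the depth to be small relative to the width. We are not aware of an earlier lower bound on the effective support at fixed width and unbounded depth.

Effects of order $1/n$ on gradients and angles are known for ReLU \cite{HN,JN}. The closest work is that of Caesar \cite{Caesar}, who derives the $1/n$ correction to the drift of the logarithmic distance between nearby inputs, and the resulting shift of the edge of chaos. We claim no priority for the expansion of $\lambda_n$. We prove it because we need an error bound and a version for inputs at positive distance. The shift is explained in \cite{Caesar} by the fact that a product of mean-one factors typically shrinks, which pushes a critical network towards order. Our example shows that the shift can have the opposite sign.

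The kernel is known to ignore the signs of the Hermite coefficients of the activation \cite{DFS,SAD}, and our pair is obtained by changing one such sign. The work lies in placing its two members in different regimes. A separation in a similar spirit, between two parameter laws in a mean-field model, appears in \cite{MF}.

Our fixed-width argument borrows from the theory of stochastic flows. The use of a negative power of the distance as a Lyapunov function for the two-point motion comes from Baxendale and Stroock \cite{BS}; see also \cite{DKK,BBP}. A log-normal spreading of wavenumbers was found by Kraichnan \cite{Kraichnan} for a passive scalar in a random straining field.

\section{Background and notation}

Throughout, $Z$ is a standard Gaussian variable and $\Phi$ is its distribution function. The positive constants $c$ and $C$ may change from line to line.

\subsection{Isotropic random fields on the sphere}
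Let $d\ge1$, and let $T$ be a centered isotropic field on $\S^d$ with continuous covariance and variance $v>0$. By Schoenberg's theorem, there is a random variable $X$ with values in $\{0,1,2,\dots\}$, unique in law, such that
\begin{equation}\label{eq:law}
\E[T(x)T(y)]=v\,\E\big[G_{X,d}(\langle x,y\rangle)\big].
\end{equation}
Here $G_{\ell,d}$ is the Gegenbauer polynomial of degree $\ell$, normalized by $G_{\ell,d}(1)=1$. Equivalently, $\E\|\Pi_\ell T\|^2=v\,\P(X=\ell)$, where $\Pi_\ell$ projects onto the harmonics of degree $\ell$ and $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. Following \cite{DMSV}, the law of $X$ is the spectral law of $T$, and for $\alpha\in(0,1)$ the effective support is
\[
\mathcal C_\alpha=\min\{\ell\ge0:\ \P(X>\ell)\le\alpha\}.
\]

\subsection{Random neural networks}
We use the model and the calibration of \cite{DMSV}, with all layers of width $n$:
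\[
T_0(x)=W^{(0)}x+b^{(1)},\qquad T_k(x)=W^{(k)}\sigma(T_{k-1}(x))+b^{(k+1)}\quad(k\ge1).
\]
All weights and biases are independent centered Gaussians. The biases have variance $\beta\in(0,1)$, the entries of $W^{(0)}$ have variance $1-\beta$, and the other weights have variance $1/n$. We have absorbed the weight scale into $\sigma$, so the calibration reads
\[
\beta=1-\E[\sigma(Z)^2].
\]
Let $T_{L,n}$ be the first coordinate of $T_L$. We write $v_{L,n}$ for its variance, $X_{L,n}$ for a variable with its spectral law, and $\mathcal C_\alpha(L,n)$ for its effective support.

As $n\to\infty$ with $L$ fixed, $T_{L,n}$ converges to the Gaussian field with covariance $\kappa^{\circ L}(\beta+(1-\beta)\langle x,y\rangle)$. Here
\[
\kappa(u)=\beta+\E[\sigma(Z_1)\sigma(Z_2)],
\]
where $Z_1,Z_2$ are standard Gaussians with correlation $u$. The three regimes refer to this iterated map. By the Hermite expansion, $\kappa$ is a probability generating function, and $\kappa^{(j)}(1)=\E[\sigma^{(j)}(Z)^2]$ for $j\ge1$.

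At finite width the conditional variance of a layer fluctuates around $1$, so we also need the functions
\[
V(q)=\beta+\E[\sigma(\sqrt q\,Z)^2],\qquad \chi(q)=\E[\sigma'(\sqrt q\,Z)^2],\qquad \psi=\log\chi .
\]
We set $m=\kappa'(1)=\chi(1)$ and $\rho=V'(1)$.

\begin{definition}
The activation $\sigma$ is \emph{admissible} if it is $C^3$, the functions $\sigma,\sigma',\sigma'',\sigma'''$ are bounded, and $\sigma'(t)\ge ce^{-Ct^2}$ for all $t$. It is \emph{stable} if, in addition, $1$ is the only fixed point of $V$ and $\rho<1$.
\end{definition}

For any $a>0$ and any $\beta\in(0,1)$, the calibrated multiples of $\tanh(at)$, $\operatorname{erf}(at)$ and $\arctan(at)$ are stable. Indeed, in these cases $\sigma(t)/t$ decreases with $|t|$, so that $(V(q)/q)'\le-\beta/q^2$.

\section{Main results}

Fix $x\in\S^d$ and let $\partial$ be the derivative along a unit tangent vector at $x$. The \emph{Lyapunov exponent} at width $n$ is
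\[
\lambda_n=\lim_{L\to\infty}\frac1L\,\E\log|\partial T_{L,n}(x)| .
\]
For admissible $\sigma$ the limit exists, is finite and does not depend on $d$ (Lemma~\ref{lem:tangent}). Our first result describes the spectral law at a fixed width.

\begin{theorem}\label{thm:fixed}
Let $\sigma$ be admissible, fix $n\ge1$, and let $L\to\infty$.
\begin{itemize}[leftmargin=*]
\item {\bf Collapse.} If $\lambda_n<0$, then $\P(X_{L,n}\ne0)\to0$ exponentially fast.
\item {\bf Escape.} If $\lambda_n>0$, there exist $p_n\in(0,1)$ and $s_n>0$, not depending on $d$, such that the following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\P(X_{L,n}\neq0)\to p_n$ and, for every $t\in\R$,
\begin{equation}\label{eq:lognormal}
\P\big(X_{L,n}>e^{\lambda_nL+t\sqrt L}\big)\longrightarrow p_n\big(1-\Phi(t/s_n)\big).
\end{equation}
\item If $\alpha>p_n$, then $\mathcal C_\alpha(L,n)=0$ for large $L$. If $\alpha<p_n$, then
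\begin{equation}\label{eq:support}
\log\mathcal C_\alpha(L,n)=\lambda_nL+s_n\Phi^{-1}(1-\alpha/p_n)\sqrt L+o(\sqrt L).
\end{equation}
\item Let $w_L/\sqrt L\to\infty$ and $I_L=\{\ell\ge1:|\log\ell-\lambda_nL|\le w_L\}$. Then
\[
\frac{\sum_{\ell\in I_L}\|\Pi_\ell T_{L,n}\|^2}{\sum_{\ell\ge1}\|\Pi_\ell T_{L,n}\|^2}\longrightarrow1\qquad\text{in probability.}
\]
\end{enumerate}
\end{itemize}
\end{theorem}

Part (c) shows that the escape is a property of typical networks, and is not produced by averaging over the weights.

Our second result relates this dichotomy to the three regimes of \cite{DMSV}. For stable $\sigma$ with $m\ge1$, define
\begin{equation}\label{eq:A}
\begin{aligned}
A(\sigma)={}&\frac{\Var(\sigma(Z)^2)}{2(1-\rho^2)}\Big(\psi''(1)+\frac{\psi'(1)V''(1)}{1-\rho}\Big)
+\frac{2\psi'(1)\,\E[\sigma(Z)^2\sigma'(Z)^2]}{m-\rho^2}\\
&-\frac12\Big(\frac{3\,\E[\sigma'(Z)^4]}{m^2}-1\Big).
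\end{aligned}
\end{equation}
The denominators are positive because $-1/2\le\rho<1$ (see the proof of Lemma~\ref{lem:moments}).

\begin{theorem}\label{thm:wide}
Let $\sigma$ be stable.
\begin{itemize}[leftmargin=*]
\item {\bf Low-disorder.} If $\kappa'(1)<1$, then $\lambda_n<0$ for all large $n$.
\item {\bf Sparse.} If $\kappa'(1)=1$, there is $C=C(\sigma,d)$ such that
\begin{equation}\label{eq:tail}
\P(X_{L,n}\ge\ell)\le C\Big(\min\Big\{\frac1{\ell^2},\frac1L\Big\}+\frac1n\Big)\qquad\text{for all }\ell,L,n\ge1 .
\end{equation}
In particular, $\mathcal C_\alpha(L,n)\le(2C/\alpha)^{1/2}$ whenever $\alpha\ge2C/n$. Moreover, $\lambda_n=\frac{A(\sigma)}{2n}+O(n^{-3/2})$, and if $A(\sigma)>0$ then
\begin{equation}\label{eq:pn}
p_n=\frac{2A(\sigma)}{\kappa''(1)\,n}+O(n^{-3/2}).
\end{equation}
\item {\bf High-disorder.} If $\kappa'(1)>1$, then
\[
\lambda_n=\frac12\log\kappa'(1)+\frac{A(\sigma)}{2n}+O(n^{-3/2}),\qquad p_n\to1-u_\star,
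\]
where $u_\star$ is the fixed point of $\kappa$ in $[0,1)$.
\end{itemize}
\end{theorem}

\begin{remark}[The matching lower bound]
In the high-disorder regime, the two theorems give
\[
\lim_{n\to\infty}\lim_{L\to\infty}\frac1L\log\mathcal C_\alpha(L,n)=\frac12\log\kappa'(1)\qquad\text{for all }\alpha<1-u_\star .
\]
This is the exponent in \eqref{eq:markov}. At finite width, however, Markov's inequality cannot be matched up to a constant factor. By \eqref{eq:support}, for $\alpha<p_n$ and large $L$ we have
\[
e^{c\sqrt L}\,\mathcal C_\alpha\le\mathcal C_{\alpha/2}\le(2\,\E[X_{L,n}^2]/\alpha)^{1/2}.
\]
\end{remark}

The last term of \eqref{eq:A} is always at most $-1$, so it is not evident that $A(\sigma)$ can be positive. Our third result shows that it can, and that its sign cannot be read from the kernel.

\begin{theorem}\label{thm:pair}
For every $\delta\in(0,1/4)$ there are two stable activations, $\sigma_+$ and $\sigma_-=\sigma_+-2\,\E[\sigma_+(Z)]$, with the following properties.
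\begin{enumerate}[label=\textnormal{(\alph*)}]
\item They have the same bias variance $\beta$ and the same kernel $\kappa$, and $\kappa'(1)=1$.
\item The function $h=\sigma_+-\sqrt2\,\relu$ satisfies $\E[h(Z)^2+h'(Z)^2]\le\delta$.
\item $|A(\sigma_+)-5/2|\le\delta$ and $|A(\sigma_-)+5/2|\le\delta$.
\end{enumerate}
Consequently, there are $c>0$ and $n_0$ such that, for all $d\ge1$, $n\ge n_0$ and $\alpha\le c/n$, and for all sufficiently large $L$,
\[
\mathcal C_\alpha(L,n)=0\quad\text{for }\sigma_-,\qquad\qquad \mathcal C_\alpha(L,n)\ge e^{L/n}\quad\text{for }\sigma_+ .
\]
\end{theorem}

Table~\ref{tab} summarizes the three theorems.

\begin{table}[h!]
\centering
\caption{The spectral law as $L\to\infty$, for a stable activation and a large fixed width $n$. The two middle rows can occur with the same kernel.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc}
& escaping mass & growth rate of its frequency\\ \hline
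$\kappa'(1)<1$ & $0$ & --\\
$\kappa'(1)=1$, $A<0$ & $0$ & --\\
$\kappa'(1)=1$, $A>0$ & $\sim 2A/(\kappa''(1)n)$ & $\sim A/(2n)$\\
$\kappa'(1)>1$ & $\sim 1-u_\star$ & $\sim\frac12\log\kappa'(1)$
\end{tabular}
\end{table}

\begin{remark}[The limits of self-regularization]
In the sparse regime, \cite{DMSV} proves that the first moment of the spectral law tends to zero, that the second moment stays bounded, and that the field becomes constant in $L^2$. All three statements fail for $\sigma_+$ at every large width. By \eqref{eq:pn}, the term $1/n$ in \eqref{eq:tail} cannot be replaced by $o(1/n)$, even when $\ell$ is as large as $e^{L/n}$. Since $\sigma_+$ and $\sigma_-$ have the same Gaussian limit at every depth, no criterion based on that limit can decide whether the effective support of the finite network is bounded for every $\alpha$.
\end{remark}

\begin{remark}[Scope]
Our theorems assume a positive bias variance and a bounded increasing activation. They do not cover ReLU itself, and Theorem~\ref{thm:fixed} leaves out the case $\lambda_n=0$. We have not tried to make the width $n_0$ in Theorem~\ref{thm:pair} small.
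\end{remark}

\subsection{Idea of the proofs}
The proofs are in Appendix~\ref{app}. Let $D_k$ be the distance between the representations of two inputs at layer $k$. While $D_k$ is small, $\log D_k$ behaves like a random walk with drift $\lambda_n$. If $\lambda_n>0$, then once $D_k$ is no longer small the pair quickly reaches an equilibrium $\pi$. The central limit theorem for the walk gives the probability that this happens before layer $L$, and averaging over the inputs with a heat kernel turns this probability into \eqref{eq:lognormal}.

At large width we expand the mean increment of $\log D_k^2$ to order $1/n$. In the sparse regime it equals $A(\sigma)/n-\kappa''(1)\E[D^2]/4$. For infinitesimally close inputs this gives $2\lambda_n$. Under $\pi$ the mean increment vanishes, and this gives $p_n$.

For the example, we use the fact that $V(q)=q$ and $\chi(q)=1$ for ReLU without bias. A perturbation of size $\varepsilon$ creates a restoring force of size $\varepsilon$ on the layer variance $q$, whose mean square fluctuation is then of order $1/(\varepsilon n)$. We choose the perturbation so that $\chi(q)\approx1+\varepsilon(q-1)^2$. The fluctuations of $q$ then add a stretching of order $1/n$ which does not vanish with $\varepsilon$, and which outweighs the last term of \eqref{eq:A}. Changing the sign of the mean of $\sigma$ makes the restoring force of order one and removes this effect.

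\section{Conclusions and future work}
For stable activations, the low-disorder and high-disorder regimes of \cite{DMSV} describe all sufficiently wide networks as the depth diverges. The sparse regime describes them up to a fraction $O(1/n)$ of the variance, and the behavior of that fraction is not determined by the kernel. Some natural questions remain.
\begin{itemize}
\item The limit of the spectral law in the sparse regime when $L/n$ stays bounded, which should describe the onset of the escape.
\item The case $V'(1)=1$, where the layer variance fluctuates more and the threshold $1/n$ may change.
\item The extension to unbounded or non-monotone activations and to networks without bias.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, 80, 1988.
\bibitem{BBP} J. Bedrossian, A. Blumenthal and S. Punshon-Smith. Almost-sure exponential mixing of passive scalars by the stochastic Navier--Stokes equations. \emph{Ann. Probab.}, 50, 2022.
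\bibitem{Bil} P. Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.}, 12, 1961.
\bibitem{Caesar} A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
\bibitem{Celli} L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.
\bibitem{DFS} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.
\bibitem{DMM} S. Di Lillo, L. Maini and D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738, 2026.
\bibitem{DMSV} S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541, 2024.
\bibitem{DMSV2} S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna. Fractal and regular geometry of deep neural networks. Preprint, 2025.
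\bibitem{DKK} D. Dolgopyat, V. Kaloshin and L. Koralov. Sample path properties of the stochastic flows. \emph{Ann. Probab.}, 32, 2004.
\bibitem{FHMNP} S. Favaro, B. Hanin, D. Marinucci, I. Nourdin and G. Peccati. Quantitative CLTs in deep neural networks. \emph{Probab. Theory Related Fields}, 2025.
\bibitem{HM} M. Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{HN} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 376, 2020.
\bibitem{MF} \emph{Identical mean-field predictions, exponentially different width requirements}. arXiv:2612.44103.
\bibitem{JN} C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. \emph{J. Mach. Learn. Res.}, 25, 2024.
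\bibitem{Kraichnan} R.~H. Kraichnan. Convection of a passive scalar by a quasi-uniform random straining field. \emph{J. Fluid Mech.}, 64, 1974.
\bibitem{NO} M. Nica and J. Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NeurIPS}, 2016.
\bibitem{RYH} D.~A. Roberts, S. Yaida and B. Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
\bibitem{Schoenholz} S.~S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. In \emph{ICLR}, 2017.
\bibitem{SAD} J.~B. Simon, S. Anand and M.~R. DeWeese. Reverse engineering the neural tangent kernel. In \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

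Section~\ref{A1} introduces the two-point chain and links it to the spectral law. Section~\ref{A2} studies the chain at fixed width, and Section~\ref{A3} gives estimates that are uniform in the width. Theorems~\ref{thm:fixed} and~\ref{thm:wide} are proved in Section~\ref{A4}, and Theorem~\ref{thm:pair} in Section~\ref{A5}. In Sections~\ref{A1}--\ref{A4}, $\sigma$ is admissible.

\subsection{On the link between the two-point chain and the spectral law}\label{A1}

Fix $x\ne y$ in $\S^d$. Conditionally on the previous layers, the $n$ coordinate pairs of $(T_k(x),T_k(y))$ are i.i.d.\ centered Gaussian vectors. Write them as $(M_i+D_kU_i/2,\ M_i-D_kU_i/2)$, where $D_k>0$ is chosen so that $U_i$ has conditional variance $1$. Let $q_k$ be the conditional variance of $M_i$, and $r_k$ its conditional covariance with $U_i$. Then $z_k=(q_k,r_k,D_k)$ is a Markov chain, started at
\begin{equation}\label{eq:start}
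z_0=(1-D_0^2/4,\,0,\,D_0),\qquad D_0^2=(1-\beta)|x-y|^2 .
\end{equation}
To make one step from $z=(q,r,D)$, draw an i.i.d.\ \emph{sample} $(M_i,U_i)_{i\le n}$ of centered Gaussian vectors with covariance $\left(\begin{smallmatrix}q&r\\ r&1\end{smallmatrix}\right)$. Put
\[
a_D=\frac{\sigma(M+DU/2)+\sigma(M-DU/2)}2,\qquad g_D=U\int_{-1/2}^{1/2}\sigma'(M+tDU)\,\mathrm dt,
\]
and write $\av{\cdot}$ for the average over the sample. The next state $z'$ is given by
\begin{equation}\label{eq:step}
S=\av{g_D^2},\qquad q'=\beta+\av{a_D^2},\qquad r'=\frac{\av{a_Dg_D}}{\sqrt S},\qquad D'=D\sqrt S .
\end{equation}
We have $S>0$ unless all the $U_i$ vanish. With $B=1+\|\sigma\|_\infty^2$, these formulas define a chain on the compact set
\[
\mathcal Z=\{(q,r,D):\ \beta+r^2\le q\le B,\ 0\le D\le2\sqrt B\}.
\]
On $\mathcal Z$, the covariance of $(M,U)$ is bounded and has determinant at least $\beta$. We write $P$ for the transition kernel, $\E_z$ for the expectation starting from $z$, and $S_k$ for the value of $S$ in the step from $z_k$. Set
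\[
\Sigma_L=\frac12\sum_{k<L}\log S_k,\qquad\text{so that}\qquad D_L=D_0e^{\Sigma_L}.
\]
The sets $\{D>0\}$ and $\{D=0\}$ are both invariant. We call the chain on $\{D=0\}$ the \emph{tangent chain}. Started at $(1,0,0)$, it describes $(T_k(x),\partial T_k(x))$ in the same way. In particular, for this chain $v_{L,n}=\E[q_L]\in[\beta,B]$, and $\partial T_{L,n}(x)$ has the law of $\sqrt{1-\beta}\,e^{\Sigma_L}Z$, with $Z$ independent of $\Sigma_L$.

By \eqref{eq:law}, the chain started at \eqref{eq:start} satisfies $\E[D_L^2]=2v_{L,n}\,\E[1-G_{X_{L,n},d}(\langle x,y\rangle)]$. We average this identity over $y$, first with the uniform probability measure, and then with the heat kernel $\mathsf h_\theta(x,\mathrm dy)$ of $e^{\theta\Delta_{\S^d}}$. This gives
\begin{align}
\P(X_{L,n}\ne0)&=\frac1{2v_{L,n}}\int\E[D_L^2]\,\mathrm dy,\label{eq:unif}\\
\E\big[1-e^{-\theta X_{L,n}(X_{L,n}+d-1)}\big]&=\frac1{2v_{L,n}}\int\E[D_L^2]\,\mathsf h_\theta(x,\mathrm dy).\label{eq:heat}
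\end{align}
Under $\mathsf h_\theta$, the mean of $|x-y|^2$ is $2(1-e^{-d\theta})\le2d\theta$. As $\theta\to0$, the variable $|x-y|/\sqrt{2\theta}$ converges in law to the norm of a standard Gaussian vector in $\R^d$.

Taylor's formula gives
\begin{equation}\label{eq:taylor}
|g_D|\le C|U|,\qquad |a_D-a_0|\le CD^2U^2,\qquad |g_D-g_0|\le CD^2|U|^3 .
\end{equation}
Let $\tilde S,\tilde q,\tilde r$ be the values of $S,q',r'$ computed from the same sample with $D$ replaced by $0$, and set
\[
\Delta=|q'-\tilde q|+|r'-\tilde r|+|\log S-\log\tilde S|.
\]

\begin{lemma}\label{lem:step}
There are $\eta_0\in(0,1]$ and $C$, depending only on $\sigma$, such that for all $n\ge1$ and $z\in\mathcal Z$,
\[
\E_z[S]+\E_z[S^{-\eta_0}]\le C,\qquad \E_z[\Delta]\le CD^{\eta_0}.
\]
In particular, every moment of $\log S$ is bounded uniformly in $n$ and $z$.
\end{lemma}

\begin{proof}
By admissibility, $|g_D|\ge c|U|e^{-C(M^2+U^2)}$, so $\E_z|g_D|^{-2\eta_0}\le C$ for small $\eta_0$. By convexity, $S^{-\eta_0}\le\av{|g_D|^{-2\eta_0}}$. Together with \eqref{eq:taylor}, this proves the first bound.

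Let $\zeta^2=\av{(g_D-g_0)^2}/\tilde S$. The Cauchy--Schwarz inequality and \eqref{eq:taylor} give $\E_z[\zeta^{\eta_0}]\le CD^{2\eta_0}$. In the norm $\av{(\cdot)^2}^{1/2}$, the unit vectors $g_D/\sqrt S$ and $g_0/\tilde S^{1/2}$ are at distance at most $2\min\{\zeta,1\}$. Hence
\[
|q'-\tilde q|+|r'-\tilde r|\le C\av{(a_D-a_0)^2}^{1/2}+C\zeta^{\eta_0}.
\]
If $\zeta\le1/2$, then $|\log S-\log\tilde S|\le C\zeta^{\eta_0}$. The event $\{\zeta>1/2\}$ has probability at most $CD^{2\eta_0}$, so by Cauchy--Schwarz it contributes at most $CD^{\eta_0}$ to $\E_z|\log S-\log\tilde S|$.
\end{proof}

\subsection{The chain at fixed width}\label{A2}

In this subsection the constants may depend on $n$. We use two classical results.

The first is Harris' theorem, in the form given in \cite{HM}. Let $Q$ be a Markov kernel and $\mathcal V\ge0$ a function with $Q\mathcal V\le\gamma\mathcal V+C$ for some $\gamma<1$. Suppose that on each sublevel set of $\mathcal V$ the measures $Q(z,\cdot)$ dominate a common non-zero measure. Then $Q$ has a unique invariant probability $\pi$, $\pi(\mathcal V)<\infty$, and $\|Q^j(z,\cdot)-\pi\|_{\rm TV}\le C(1+\mathcal V(z))e^{-cj}$.

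The second is the central limit theorem for martingales with stationary, ergodic, square-integrable increments \cite{Bil}. The limiting variance is the variance of one increment.

\begin{lemma}\label{lem:tangent}
The tangent chain has a unique invariant law $\nu$, and it converges to $\nu$ in total variation. We have $\lambda_n=\frac12\E_\nu\log S$. Moreover, there is $s_n>0$ such that, uniformly over initial states $z$ with $D=0$,
\[
|\E_z\Sigma_L-\lambda_nL|\le C,\qquad \frac{\Sigma_L-\lambda_nL}{\sqrt L}\longrightarrow\mathcal N(0,s_n^2)\quad\text{in law}.
\]
\end{lemma}

\begin{proof}
On $\{D=0\}$ the next state is a fixed function of the sample. The density of the sample is bounded below by a positive multiple of a fixed Gaussian density. Doeblin's condition therefore holds, and the chain converges to $\nu$ geometrically and uniformly in $z$.

Let $f(z)=\frac12\E_z\log S$ and $\lambda=\nu(f)$. Since $f$ is bounded, the series $\phi=\sum_{k\ge0}P^k(f-\lambda)$ converges uniformly, and
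\[
\Sigma_L-\lambda L+\phi(z_L)-\phi(z_0)
\]
is a martingale. This gives $|\E_z\Sigma_L-\lambda L|\le C$, and hence $\lambda_n=\lambda$. Under $\nu$ the increments of the martingale are stationary, ergodic and square-integrable. They are unbounded, because $\phi$ is bounded and $\log S$ is not. Their variance $s_n^2$ is thus positive, and the central limit theorem holds under $\nu$.

Finally, by Doeblin's condition, a chain started at $z$ can be coupled to a stationary one so that they use the same samples after a geometric time. The difference between the two sums is then tight, uniformly in $z$ and $L$.
\end{proof}

\begin{lemma}\label{lem:harris}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\lambda_n<0$, then $\E_z[D_L^2]\le Ce^{-cL}$ for all $z\in\mathcal Z$.
\item If $\lambda_n>0$, there are $\eta>0$ and an invariant law $\pi$ on $\{D>0\}$ such that $\E_\pi\log S=0$ and
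\begin{equation}\label{eq:mix}
\|P^L(z,\cdot)-\pi\|_{\rm TV}\le CD^{-\eta}e^{-cL}\qquad\text{whenever }D>0 .
\end{equation}
Moreover, for the tangent chain, $\max_{k\le L}\Sigma_k-\Sigma_L$ is tight, uniformly in $L$ and in the initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon\in\{-1,1\}$ be the sign of $\lambda_n$. By Lemma~\ref{lem:tangent}, we can fix $j$ such that $\epsilon\,\E_z\Sigma_j\ge2$ on $\{D=0\}$. Realize the sample as $M_i=rU_i+\sqrt{q-r^2}\,Z_i$, with $U_i,Z_i$ independent standard Gaussians. Then $\Sigma_j$ is almost surely continuous in $z$, and $\E_ze^{\eta_0|\Sigma_j|}\le C^j$ by Lemma~\ref{lem:step}. Hence $\E_z\Sigma_j$ is continuous on $\mathcal Z$, and there is $\delta>0$ such that $\epsilon\,\E_z\Sigma_j\ge1$ on $\{D\le\delta\}$. Using $e^t\le1+t+t^2e^{|t|}$, we find a small $\eta\in(0,\eta_0/2]$ such that
\begin{equation}\label{eq:contract}
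\E_ze^{-\epsilon\eta\Sigma_j}\le1-\eta/2\qquad\text{on }\{D\le\delta\}.
\end{equation}

(a) Let $\mathcal V=\min\{1,(D/\delta)^\eta\}$. On $\{D\le\delta\}$, \eqref{eq:contract} gives $P^j\mathcal V\le(1-\eta/2)\mathcal V$. From any state, $D_j\le\delta/2$ with probability at least $c$, since it suffices that all the $|U_i|$ be small in the last step. So $P^j\mathcal V\le1-c=(1-c)\mathcal V$ on $\{D>\delta\}$. Iterating and using $D^2\le C\mathcal V$ proves the claim for multiples of $j$. The bound $\E_z[S]\le C$ extends it to all $L$.

(b) Let $\mathcal V=D^{-\eta}$ on $\{D>0\}$. By \eqref{eq:contract} and Lemma~\ref{lem:step}, $P^j\mathcal V\le(1-\eta/2)\mathcal V+C$. When $D>0$, the next state is a fixed function of the pairs $(M_i+DU_i/2,\ M_i-DU_i/2)$. On a sublevel set of $\mathcal V$, the covariance of such a pair is bounded and its determinant is at least $\beta D^2\ge c$. This gives the required minorization for $P$, and hence for $P^j$.

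Harris' theorem now applies to $P^j$. By uniqueness, $\pi$ is also invariant for $P$, and \eqref{eq:mix} follows. Since $\pi(\mathcal V)<\infty$, the function $\log D$ is $\pi$-integrable, so $\E_\pi\log S=2\,\E_\pi[\log D'-\log D]=0$.

For the tangent chain, \eqref{eq:contract} can be iterated, and gives $\E_ze^{-\eta\Sigma_L}\le Ce^{-cL}$. By the Markov property, $\sum_{k\le L}\E_ze^{\eta(\Sigma_k-\Sigma_L)}\le C$, which proves the last claim.
\end{proof}

\begin{proposition}\label{prop:front}
Let $\lambda_n>0$ and $t\in\R$. If the initial state depends on $L$ in such a way that $\log D_0=-\lambda_nL-t\sqrt L+O(1)$, then
\[
\E[D_L^2]\longrightarrow\pi(D^2)\big(1-\Phi(t/s_n)\big).
\]
\end{proposition}

\begin{proof}
Let $\delta_L=\exp(-L^{1/4})$, $\tau=\min\{k:D_k>\delta_L\}$ and $L'=L-\lceil L^{1/3}\rceil$. Run a tangent chain from $(q_0,r_0,0)$ alongside the given chain, and denote its sums by $\Sigma^0_k$. At each step, couple the two samples maximally given the past. They agree at step $0$. At a later step, they differ with conditional probability at most $C$ times the distance between the two values of $(q,r)$, because the covariances are uniformly non-degenerate.

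Let $\Delta_k$ be the quantity $\Delta$ at step $k$ of the given chain. By Lemma~\ref{lem:step}, $\E[\Delta_k\mathbf 1_{k<\tau}]\le C\delta_L^{\eta_0}$. If the samples agree at step $k$, then the next values of $(q,r)$, as well as the increments of $\Sigma$ and $\Sigma^0$, differ by at most $\Delta_k$. Summing over the possible times of the first disagreement, we see that the samples disagree before time $L\wedge\tau$ with probability at most $CL\delta_L^{\eta_0}$. By Markov's inequality, the same bound holds for the probability that $\sum_{k<L\wedge\tau}\Delta_k>1$. Thus, with probability tending to one,
\[
|\Sigma_k-\Sigma_k^0|\le1\qquad\text{for all }k\le L\wedge\tau .
\]
Put $y_L=\log(\delta_L/D_0)=\lambda_nL+t\sqrt L+o(\sqrt L)$. On the event above,
\[
\Sigma^0_{L'}>y_L+1\ \Longrightarrow\ \tau\le L'\ \Longrightarrow\ \tau\le L\ \Longrightarrow\ \max_{k\le L}\Sigma^0_k>y_L-1 .
\]
By Lemmas~\ref{lem:tangent} and~\ref{lem:harris}(b), the probabilities of the first and last events both tend to $1-\Phi(t/s_n)$. So do $\P(\tau\le L')$ and $\P(\tau\le L)$.

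On $\{\tau>L\}$ we have $D_L\le\delta_L\to0$. On $\{\tau\le L'\}$, the strong Markov property and \eqref{eq:mix} show that the conditional mean of $D_L^2$ is within $C\delta_L^{-\eta}\exp(-cL^{1/3})=o(1)$ of $\pi(D^2)$. Since $D_L$ is bounded, the claim follows.
\end{proof}

\subsection{The chain at large width}\label{A3}

In this subsection $\sigma$ is stable, and the constants depend only on $\sigma$. We set
\[
\xi=q+D^2/4-1,\qquad q_\pm=1+\xi\pm rD,\qquad \bar S(z)=\E_z[S].
\]
Thus $q_\pm\in[\beta,4B]$ is the variance of $M\pm DU/2$, and $q_\pm'=\beta+\av{\sigma(M\pm DU/2)^2}$. The function $\bar S$ does not depend on $n$, and it is continuous and positive on $\mathcal Z$. Since $2Da_Dg_D=\sigma(M+DU/2)^2-\sigma(M-DU/2)^2$, we have
\begin{align}
\E_z[a_Dg_D]&=r\bar\rho(z),\label{eq:meanr}\\
\E_z[\xi']&=\tfrac12\big(V(q_+)+V(q_-)\big)-1=\rho\xi+\tfrac12V''(1)\xi^2+O(|\xi|^3+r^2D^2),\label{eq:meanxi}
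\end{align}
where $\bar\rho(z)$ is the mean of $V'$ between $q_-$ and $q_+$. (At $D=0$, \eqref{eq:meanr} holds by continuity.) By \eqref{eq:taylor}, each sample average in \eqref{eq:step}, and each of $q'_\pm$, is within $O(n^{-1/2})$ of its mean in every $L^p$ with $p<\infty$, uniformly in $z$.

\begin{lemma}\label{lem:moments}
Start the chain at \eqref{eq:start}, allowing $x=y$. Then $\|\xi_L\|_4\le Cn^{-1/2}$ for all $L$ and $n$. If $m\ge1$, then also $\|r_L\|_4\le Cn^{-1/2}$. The same bounds hold under $\nu$, and under $\pi$ when $\lambda_n>0$.
\end{lemma}

\begin{proof}
The function $\sqrt q\,V(q)=\beta\sqrt q+(2\pi)^{-1/2}\int\sigma(t)^2e^{-t^2/(2q)}\mathrm dt$ is increasing, so $\log V(q)/\log q\ge-1/2$. Since $\beta\le V\le B$ and $1$ is the only fixed point, $V(q)-q$ has the sign of $1-q$, so the same ratio is smaller than $1$. It extends continuously to $q=1$ with the value $\rho$, whence $\rho\in[-1/2,1)$. By compactness, there is $\gamma<1$ such that $|\log V(q)|\le\gamma|\log q|$ on $[\beta,4B]$. Therefore
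\[
\|\log q_\pm'\|_4\le\gamma\|\log q_\pm\|_4+Cn^{-1/2}.
\]
Initially $q_\pm=1$, so $\|q_\pm-1\|_4\le Cn^{-1/2}$ at all times. This gives the bound on $\xi$.

Now let $m\ge1$. When $D=\xi=0$, we have $\bar\rho=\rho$ and $\bar S=(1-r^2)m+r^2\,\E[Z^2\sigma'(Z)^2]$. Also,
\[
\rho^2=\E[Z\sigma(Z)\sigma'(Z)]^2\le(1-\beta)\,\E[Z^2\sigma'(Z)^2].
\]
At such states, therefore, $\bar\rho^2/\bar S\le\max\{\rho^2/m,1-\beta\}<1$. By compactness there are $\delta>0$ and $\gamma<1$ such that $|\bar\rho|/\bar S^{1/2}\le\gamma$ whenever $D\le\delta$ and $|\xi|\le\delta$. At all other states, $|r|\le C(|q_+-1|+|q_--1|)$, because $r$ is bounded, $2rD=q_+-q_-$ and $2\xi=q_++q_--2$.

From $r'\sqrt S=\av{a_Dg_D}$, \eqref{eq:meanr} and the boundedness of $r'$, we get
\[
\big|r'-r\bar\rho/\bar S^{1/2}\big|\le C\big(|S-\bar S|+|\av{a_Dg_D}-r\bar\rho|\big).
\]
Hence $\|r_{L+1}\|_4\le\gamma\|r_L\|_4+Cn^{-1/2}$. As $r_0=0$, the bound on $r$ follows. Both bounds pass to $\nu$ and $\pi$ by convergence in total variation.
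\end{proof}

Define $J(D)=2\big(1-\kappa(1-D^2/2)\big)/D^2$ for $0<D\le2$, and $J(0)=m$. We have $\kappa'''(1)<\infty$, and $\kappa''(1)>0$ because $\sigma$ is not affine. In particular $|\kappa'|<m$ on $(-1,1)$, so $J(D)<m$ for $D>0$. It follows that
\begin{equation}\label{eq:J}
J(D)=m-\tfrac14\kappa''(1)D^2+O(D^4),\qquad J(D)\le m-cD^2 .
\end{equation}

\begin{lemma}\label{lem:Sbar}
If $z\in\mathcal Z$ and $|\xi|\le\beta/2$, then $D<2$ and
\[
\bar S(z)=J(D)+\chi(1+\xi)-m+2\chi'(1)r^2+O\big(r^2|\xi|+D^2(|\xi|+|r|)\big).
\]
\end{lemma}

\begin{proof}
For $f=\sigma'^2$, Gaussian integration by parts gives $\E[f(M)U^2]=\E f(M)+r^2\,\E f''(M)$. Thus
\begin{equation}\label{eq:ibp}
\bar S(q,r,D)=\chi(q)+2r^2\chi'(q)+\E[g_D^2-g_0^2].
\end{equation}
This holds on the convex set $\{\beta/2+r^2\le q\le B\}$. By \eqref{eq:taylor}, $|g_D^2-g_0^2|\le CD^2U^4$. Differentiating the Gaussian density, we see that the last term of \eqref{eq:ibp} is $CD^2$-Lipschitz in $(q,r)$ on that set.

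The set contains the point $(q-\xi,0)=(1-D^2/4,0)$, so $D<2$. At this point the variables $M\pm DU/2$ have unit variance and correlation $1-D^2/2$, so $\bar S=J(D)$. Subtracting the two instances of \eqref{eq:ibp} gives
\[
\bar S(z)-J(D)=\chi(q)-\chi(q-\xi)+2r^2\chi'(q)+O\big(D^2(|\xi|+|r|)\big).
\]
Since $q=1+\xi-D^2/4$ and $\chi$ is smooth, the claim follows.
\end{proof}

\begin{proposition}\label{prop:sparse}
Let $m=1$ and start the chain at \eqref{eq:start}. Then, for all $L,n\ge1$,
\[
\E[D_L^2]\le C\big(\min\{D_0^2,1/L\}+1/n\big).
\]
If $\lambda_n>0$, then also $\pi(D^4)\le C/n^2$.
\end{proposition}

\begin{proof}
Let $\vartheta=\chi'(1)/(1-\rho)$, so that $\chi'(1)+\vartheta\rho=\vartheta$, and let $H=D^2(1+\vartheta\xi)$. The covariance of $S$ and $\xi'$ is $O(1/n)$. For $|\xi|\le\beta/2$, Lemma~\ref{lem:Sbar} and \eqref{eq:meanxi} give
\begin{align*}
PH&=D^2\big(\bar S+\vartheta\bar S\,\E_z[\xi']+O(1/n)\big)\\
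&=D^2\Big(J(D)+\vartheta\xi+O\big(\xi^2+r^2+D^2(|\xi|+|r|)+1/n\big)\Big).
\end{align*}
By \eqref{eq:J}, Young's inequality and the boundedness of $D$,
\begin{equation}\label{eq:drift}
PH\le H-cD^4+C(\xi^4+r^4+n^{-2}).
\end{equation}
After increasing $C$, this also holds for $|\xi|>\beta/2$, since $H$ and $D$ are bounded. Integrating \eqref{eq:drift} against $\pi$ and using Lemma~\ref{lem:moments} proves the second claim.

Let $h_L=\E[H(z_L)]$, so that $h_0=D_0^2$ and $h_L^2\le C\,\E[D_L^4]$. By \eqref{eq:drift} and Lemma~\ref{lem:moments}, there are constants $c_1,C_1>0$ such that
\[
h_{L+1}\le h_L-c_1\big(h_L^2-C_1^2/n^2\big).
\]
Let $y_L$ be the positive part of $h_L-C_1/n-c_1C_1^2/n^2$. If $h_L\le C_1/n$, then $y_{L+1}=0$. Otherwise $h_L^2-C_1^2/n^2\ge y_L^2$. In both cases $y_{L+1}\le\max\{y_L-c_1y_L^2,0\}$, and hence $y_L\le\min\{D_0^2,1/(c_1L)\}$. Finally, $D^2\le2H+C\xi^4$ on $\mathcal Z$, so $\E[D_L^2]\le2y_L+C/n$.
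\end{proof}

\begin{proposition}\label{prop:expansion}
Suppose that either $m\ge1$ and $\mu=\nu$, or $m=1$, $\lambda_n>0$ and $\mu=\pi$. Then
\[
\E_\mu\log S=\log m+\frac{A(\sigma)}n-\frac{\kappa''(1)}{4m}\,\mu(D^2)+O(n^{-3/2}).
\]
\end{proposition}

\begin{proof}
Let $R=|\xi|+|r|+D$. By Lemma~\ref{lem:moments} and Proposition~\ref{prop:sparse}, $\|R\|_4\le Cn^{-1/2}$ under $\mu$. We write $\simeq$ for equality up to $O(R^3+R/n+n^{-3/2})$. Such an error has $\mu$-mean $O(n^{-3/2})$. By \eqref{eq:taylor} and the smoothness of the Gaussian density, the variances of $g_D^2$, of $a_Dg_D$ and of $\frac12\sum_\pm\sigma(M\pm DU/2)^2$ are within $O(R)$ of their values at $z=(1,0,0)$. At that state, $M$ and $U$ are independent standard Gaussians.

For $t>-1$ we have $|\log(1+t)-t+t^2/2|\le C|t|^3(1+|\log(1+t)|)$. Apply this with $t=S/\bar S-1$. By Cauchy--Schwarz and Lemma~\ref{lem:step},
\[
\E_z\log S=\log\bar S-\frac{\Var_z(g_D^2)}{2n\bar S^2}+O(n^{-3/2}).
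\]
Lemma~\ref{lem:Sbar} and \eqref{eq:J} then give
\begin{equation}\label{eq:logS}
\begin{aligned}
\E_z\log S\simeq{}&\log m+\psi'(1)\xi+\tfrac12\psi''(1)\xi^2+2\psi'(1)r^2-\frac{\kappa''(1)}{4m}D^2\\
&-\frac1{2n}\Big(\frac{3\,\E[\sigma'(Z)^4]}{m^2}-1\Big).
\end{aligned}
\end{equation}
For $|\xi|>\beta/2$ this holds trivially, since both sides are bounded and $R\ge\beta/2$.

It remains to compute $\mu(\xi)$, $\mu(\xi^2)$ and $\mu(r^2)$. By \eqref{eq:step}, \eqref{eq:meanr} and \eqref{eq:meanxi},
\begin{gather*}
\E_z[\xi']\simeq\rho\xi+\tfrac12V''(1)\xi^2,\qquad \E_z[\xi'^2]\simeq\rho^2\xi^2+\frac{\Var(\sigma(Z)^2)}n,\\
\E_z[Sr'^2]\simeq\rho^2r^2+\frac{\E[\sigma(Z)^2\sigma'(Z)^2]}n .
\end{gather*}
Moreover, under $\mu$ we have $\E|(S-m)r'^2|\le\|S-m\|_2\|r'\|_4^2=O(n^{-3/2})$. Since $\mu$ is invariant, up to errors $O(n^{-3/2})$ we obtain
\[
\mu(\xi^2)=\frac{\Var(\sigma(Z)^2)}{n(1-\rho^2)},\qquad \mu(\xi)=\frac{V''(1)\,\mu(\xi^2)}{2(1-\rho)},\qquad \mu(r^2)=\frac{\E[\sigma(Z)^2\sigma'(Z)^2]}{n(m-\rho^2)} .
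\]
Integrating \eqref{eq:logS} against $\mu$ and comparing with \eqref{eq:A} completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:fixed} and \ref{thm:wide}}\label{A4}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The collapse follows from Lemma~\ref{lem:harris}(a) and \eqref{eq:unif}. Let $\lambda_n>0$ and set
\[
p_n=\frac{\pi(D^2)}{2\nu(q)}>0 .
\]
Since $v_{L,n}\to\nu(q)$, \eqref{eq:mix} and dominated convergence in \eqref{eq:unif} give $\P(X_{L,n}\neq0)\to p_n$. The last bias is an independent constant field, so $\P(X_{L,n}=0)\ge\beta/B$ and $p_n<1$.

Take $\theta=\exp(-2\lambda_nL-2t\sqrt L)$ in \eqref{eq:heat}. Under the heat kernel, $\log D_0+\lambda_nL+t\sqrt L$ is tight. Proposition~\ref{prop:front} holds along every sequence for which this quantity is bounded, and hence uniformly on bounded sets. Therefore
\[
\E\big[1-e^{-\theta X_{L,n}(X_{L,n}+d-1)}\big]\longrightarrow p_n\big(1-\Phi(t/s_n)\big).
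\]
For every $\epsilon>0$, uniformly in $\ell\ge0$,
\[
\mathbf 1_{\{\ell>e^{\lambda_nL+(t+\epsilon)\sqrt L}\}}-o(1)\le1-e^{-\theta\ell(\ell+d-1)}\le\mathbf 1_{\{\ell>e^{\lambda_nL+(t-\epsilon)\sqrt L}\}}+o(1).
\]
Since the limit is continuous in $t$, \eqref{eq:lognormal} follows. This proves (a). The limit is also strictly decreasing in $t$, so (b) follows from the definition of $\mathcal C_\alpha$.

For (c), the difference between the denominator and the numerator has mean $v_{L,n}\P(X_{L,n}\notin I_L\cup\{0\})$, which tends to zero by (a). It remains to bound the denominator below in probability. It equals $\frac12\iint(T_{L,n}(x)-T_{L,n}(y))^2\,\mathrm dx\,\mathrm dy$. By \eqref{eq:mix}, the expected measure of the set of pairs with $|T_{L,n}(x)-T_{L,n}(y)|\le\epsilon$ tends to $\P(D|Z|\le\epsilon)$, where $D$ is drawn from $\pi$ independently of $Z$. If the denominator is smaller than $\epsilon^2/4$, this measure exceeds $1/2$. By Markov's inequality, that event has probability at most $2\P(D|Z|\le\epsilon)+o(1)$. Since $\pi(D>0)=1$, letting $\epsilon\to0$ completes the proof.
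\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
For $m\ge1$, the expansion of $\lambda_n$ is Proposition~\ref{prop:expansion} with $\mu=\nu$. We prove the other claims in each regime.
\begin{itemize}[leftmargin=*]
\item (Low-disorder case) Choose $\gamma$ with $\max\{m,\rho^2\}<\gamma<1$, and $K>0$ with $2|\chi'(1)|\le K(\gamma-\rho^2)$. On $\{D=0\}$, \eqref{eq:meanr} and \eqref{eq:ibp} give
\[
\E_z[S(1+Kr'^2)]=m+(2\chi'(1)+K\rho^2)r^2+O(|\xi|+1/n)\le(1+Kr^2)\big(\gamma+C|\xi|+C/n\big).
\]
By invariance, Jensen's inequality and Lemma~\ref{lem:moments},
\[
2\lambda_n=\E_\nu\log\frac{S(1+Kr'^2)}{1+Kr^2}\le\log(\gamma+Cn^{-1/2}).
\]
This is negative for large $n$.

\item (Sparse case) For $\theta=\ell^{-2}$, the left side of \eqref{eq:heat} is at least $(1-e^{-1})\P(X_{L,n}\ge\ell)$. By Proposition~\ref{prop:sparse}, the right side is at most $C(\min\{2d\theta,1/L\}+1/n)$. This proves \eqref{eq:tail}.

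If $A(\sigma)>0$, then $\lambda_n>0$ for large $n$. Since $\E_\pi\log S=0$, Proposition~\ref{prop:expansion} with $\mu=\pi$ gives
\[
\pi(D^2)=\frac{4A(\sigma)}{\kappa''(1)\,n}+O(n^{-3/2}).
\]
As $\nu(q)=1+O(n^{-1/2})$, we obtain \eqref{eq:pn}.

\item (High-disorder case) For large $n$ we have $\lambda_n>0$. Under $\pi$, Lemmas~\ref{lem:moments} and~\ref{lem:Sbar} show that $\xi$, $r$ and $S-J(D)$ tend to zero in probability as $n\to\infty$. Consider a subsequential weak limit of the law of $u=1-D^2/2$. Since $u=2(q-\xi)-1$, the limit is supported in $[2\beta-1,1]$. Since $D'^2=D^2S$, it is invariant under $\kappa$.

The function $\kappa$ is a supercritical probability generating function, so its iterates converge to $u_\star$ on $(-1,1)$. The limit law is therefore supported on $\{u_\star,1\}$. By Lemma~\ref{lem:step}, the identity $\E_\pi\log S=0$ passes to the limit and becomes $\E\log J(D)=0$. Now $J=1$ when $u=u_\star$, and $J=m>1$ when $u=1$. Hence the limit law is the point mass at $u_\star$. Thus $\pi(D^2)\to2(1-u_\star)$ and $p_n\to1-u_\star$.\qedhere
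\end{itemize}
\end{proof}

\subsection{Two activations with the same kernel}\label{A5}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
We first construct a Lipschitz pair, for which $V$, $\chi$ and \eqref{eq:A} still make sense. We then make it admissible.

\smallskip
\emph{Step 1: the perturbation.} Define $F$ and the coefficients $c_0,\dots,c_3$ by
\[
F(q)=\frac18\big(e^{4(1-q)}-1\big)^2\Big(e^{4(1-q)}-\frac12\Big)=\sum_{k=0}^3c_ke^{-4kq}.
\]
Then $F(1)=F'(1)=0$, $F''(1)=2$ and $F(\infty)=-1/16$. Let $f$ be the Lipschitz function with
\[
f(t)=-\sqrt{\pi/8}\quad(t\le0),\qquad f'(t)=\frac12\sum_{k=0}^3c_k\cos(\sqrt{8k}\,t)\quad(t>0).
\]
The Gaussian characteristic function and an integration by parts give
\begin{equation}\label{eq:f}
4\,\E[f'(\sqrt qZ)]=F(q),\qquad 4\,\E[\relu(\sqrt qZ)f(\sqrt qZ)]=qF(q)-\sqrt q .
\end{equation}
Put $\Psi(q)=qF(q)+1-\sqrt q$. We claim that
\begin{equation}\label{eq:Psi}
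\Psi(q)/(q-1)\le-c\qquad\text{for all }q\ge0,\ q\neq1 .
\end{equation}
For $q<1$ we have $F(q)>0$, so $\Psi(q)>0$. For $q\ge5/4$ we have $F(q)<0$, so $\Psi(q)<0$. For $1<q<5/4$ we have $F(q)\le(q-1)^2$, so
\[
qF(q)\le\tfrac5{16}(q-1)<\tfrac13(q-1)\le\sqrt q-1,
\]
and again $\Psi(q)<0$. The ratio in \eqref{eq:Psi} tends to $-1/2$ as $q\to1$ and to $-1/16$ as $q\to\infty$. The claim follows by continuity.

\smallskip
\emph{Step 2: the first activation.} For small $\varepsilon>0$ let
\[
\sigma=N_\varepsilon\sqrt2\,(\relu+\varepsilon f),
\]
where $N_\varepsilon>0$ is chosen so that $\chi(1)=1$. This function is constant on $(-\infty,0]$, and $1\le\sigma'\le2$ on $(0,\infty)$. By \eqref{eq:f}, $N_\varepsilon=1+O(\varepsilon^2)$, the bias variance is $\beta=1-\E[\sigma(Z)^2]=\varepsilon+O(\varepsilon^2)>0$, and
\[
\chi(q)=1+\varepsilon F(q)+O(\varepsilon^2),\qquad V(q)=q+\varepsilon\Psi(q)+\varepsilon^2R_\varepsilon(q).
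\]
The first expansion holds in $C^2$ near $q=1$. The function $R_\varepsilon$ is a linear combination, with bounded coefficients, of $1$, $q$, $\Psi(q)$ and $\E[f(\sqrt qZ)^2]$. These four functions are smooth on $(0,\infty)$ and are $O(1+q)$. Since $R_\varepsilon(1)=0$, we get $|R_\varepsilon(q)|\le C|q-1|$ for all $q\ge0$. By \eqref{eq:Psi}, for small $\varepsilon$,
\begin{equation}\label{eq:stable}
\frac{V(q)-q}{q-1}\le-c\varepsilon\qquad\text{for all }q\ge0,\ q\ne1 .
\end{equation}
The same expansions give
\[
1-\rho=\frac\varepsilon2+O(\varepsilon^2),\qquad V''(1)=O(\varepsilon),\qquad \psi'(1)=O(\varepsilon^2),\qquad \psi''(1)=2\varepsilon+O(\varepsilon^2).
\]
As $\varepsilon\to0$, we also have $\Var(\sigma(Z)^2)\to5$ and $\E[\sigma'(Z)^4]\to2$. The three terms of \eqref{eq:A} therefore tend to $5$, $0$ and $-5/2$. Hence $A(\sigma)\to5/2$.

\smallskip
\emph{Step 3: the second activation.} Let $\omega(q)=\E[\sigma(\sqrt qZ)]$ and $\hat\sigma=\sigma-2\omega(1)$. For standard Gaussians $Z_1,Z_2$ with any correlation,
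\begin{equation}\label{eq:iso}
\E[\hat\sigma(Z_1)\hat\sigma(Z_2)]=\E[\sigma(Z_1)\sigma(Z_2)]-4\omega(1)^2+4\omega(1)^2=\E[\sigma(Z_1)\sigma(Z_2)].
\end{equation}
So $\hat\sigma$ has the same $\beta$ and $\kappa$ as $\sigma$. It also has the same $\chi$, while its variance map is
\[
\hat V(q)=V(q)-4\omega(1)\big(\omega(q)-\omega(1)\big).
\]
The function $\omega$ is increasing, because $\sigma$ is constant on $(-\infty,0]$ and increasing afterwards. Moreover, $\omega(q)\to\sqrt{q/\pi}$ in $C^2$ near $q=1$ as $\varepsilon\to0$. Hence $\hat V$ also satisfies \eqref{eq:stable}, $\hat V'(1)\to1-2/\pi$, and $\hat V''(1)$ stays bounded. The first two terms of \eqref{eq:A} now tend to zero, so $A(\hat\sigma)\to-5/2$.

Fix $\varepsilon$ so small that $\sigma$ and $\hat\sigma$ satisfy (b) and (c) with $\delta/2$ in place of $\delta$.

\smallskip
\emph{Step 4: smoothing.} Let $\varphi_j$ be the centered Gaussian density of variance $1/j$, and set
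\[
\sigma_j(t)=N_j\Big(\sigma(0)+\int_0^t(\sigma'*\varphi_j)(u)\,e^{-u^2/j}\,\mathrm du\Big),\qquad \hat\sigma_j=\sigma_j-2\,\E[\sigma_j(Z)],
\]
where $N_j>0$ is chosen so that $\E[\sigma_j'(Z)^2]=1$. Both functions are smooth and bounded, with bounded derivatives. Also $(\sigma'*\varphi_j)(t)\ge\Phi(\sqrt j\,t)$, which gives the lower bound on the derivative required for admissibility.

As $j\to\infty$, we have $N_j\to1$, $\sigma_j\to\sigma$ pointwise, and $\sigma_j'\to\sigma'$ boundedly off the origin. Since $\sigma'*\varphi_j\ge0$ and $\sigma$ is Lipschitz,
\begin{equation}\label{eq:dom}
\max\{|\sigma_j|,|\hat\sigma_j|\}\le N_j|\sigma|+C .
\end{equation}
By dominated convergence, the bias variances tend to $\beta>0$, and the Gaussian moments in \eqref{eq:A} and in (b) converge. Differentiating the Gaussian density shows that $V_j$, $\hat V_j$ and $\chi_j$ converge to $V$, $\hat V$ and $\chi$ in $C^2$ on compact subsets of $(0,\infty)$. Thus $A(\sigma_j)\to A(\sigma)$ and $A(\hat\sigma_j)\to A(\hat\sigma)$.

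It remains to check stability. By \eqref{eq:stable}, $\limsup_{q\to\infty}V(q)/q<1$. So, by \eqref{eq:dom}, there is $Q$ such that for all large $j$ every fixed point of $V_j$ or $\hat V_j$ lies in $[\beta/2,Q]$. Both maps fix $1$. By $C^1$ convergence, they satisfy \eqref{eq:stable} on this interval, with a smaller constant. Hence $\sigma_j$ and $\hat\sigma_j$ are stable for large $j$.

We take $\sigma_+=\sigma_j$ and $\sigma_-=\hat\sigma_j$ with $j$ large. Then (b) and (c) hold, and (a) follows as in \eqref{eq:iso}. Since $A(\sigma_+)>9/4$ and $A(\sigma_-)<0$, Theorem~\ref{thm:wide} shows that, for all large $n$, we have $\lambda_n<0$ for $\sigma_-$, while $\lambda_n>1/n$ and $p_n>c/n$ for $\sigma_+$. The last assertion follows from Theorem~\ref{thm:fixed}.
\end{proof}

\end{document}
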